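\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\softmax}{softmax}

\title{Minimax-Optimal Generalization from Flat Minima in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lintilhac and Shaikh gave a PAC-Bayes bound for transformers that learn a function of $T$ bits with Fourier sparsity $\omega$ and degree $D$ from $m$ examples. It decays as $m^{-1/3}$, and it assumes that a hand-built transformer dominates the learned one in both norm and sharpness. For the same architecture and an isotropic Gaussian prior, we prove a bound of order $\omega D\log(Tm)/m$ with no domination assumption. We measure sharpness by the log-probability that Gaussian weight noise preserves the computed function, and we show that the usual average over the noise cannot certify this rate. The bound applies to the unperturbed model, and it allows signed coefficients, mixed degrees and noisy labels. A lower bound shows that it is minimax optimal up to the logarithm, and up to a constant when $m$ is polynomial in $T$ and $D\le T^{0.99}$. The main step is a construction that survives noise on all of its weights, provided that only $O(\omega D)$ scalar projections of the noise are small.
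\end{abstract}

Most generalization bounds for transformers measure the capacity of the model, through weight norms and ranks \cite{edelman,trauger,li} or through the parameter count \cite{yang}. Two recent approaches let the target function set the price. One bounds the volume of weights that imitate a narrow teacher, and obtains sample sizes linear in the width of the student \cite{buzaglo,henry}. The other, due to Lintilhac and Shaikh \cite{LS}, builds a flat transformer of small norm from the Fourier spectrum of the target and inserts it into a PAC-Bayes inequality.

This paper takes the second approach to the optimal rate. The main theorem of \cite{LS} concerns an interpolator $\hat\Theta$ whose norm and perturbed sharpness are assumed to be at most those of their construction. It bounds the test loss of $\hat\Theta$ under $\cN(0,\sigma^2I)$ weight noise by
\begin{equation}\label{eq:LS}
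\sigma^2\big(O(\omega D^3)+P(\sigma)\big)+2\sqrt{\frac{\Sigma^2}{2m}\Big(\frac{O(D^3+\omega D\log^2T)}{2\sigma^2}+\ln\frac1\delta\Big)} .
\end{equation}
Here $\Sigma$ is a sub-Gaussian constant. The remainder $P(\sigma)$ is either estimated numerically or bounded by a polynomial that involves the parameter count.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that a learner minimizing loss, norm and a logarithmic form of sharpness has excess loss $O(\omega D\log(Tm)/m)$ (Theorem~\ref{thm:main}). The embedding dimension enters only through a logarithm. After a rescaling of two weight blocks, so does the MLP width.
\item We give a one-head construction for spectra with arbitrary signs and mixed degrees. Its squared norm and its sharpness are both linear in $\omega D$, up to logarithms (Theorem~\ref{thm:construction}).
\item We prove a matching lower bound for all learners (Theorem~\ref{thm:lower}). We also show that no construction can bring a bound of the form \eqref{eq:LS} below $m^{-1/3}$ (Proposition~\ref{prop:barrier}).
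\end{enumerate}

For $z\in\{0,1\}^T$ and $S\subseteq[T]$, let $\chi_S(z)=\frac12\big(1+(-1)^{\sum_{j\in S}z_j}\big)$. Throughout, $T\ge2$ and $\omega,D\in[T]$. Our targets form the class
\[
\cF(\omega,D)=\Big\{f=c_0+\sum_{t=1}^{\omega}c_t\chi_{S_t}\ :\ |S_t|\le D\text{ and }|c_t|\le2\text{ for }t\in[\omega],\quad|f(0)|\le1\Big\}.
\]
It contains every $[-1,1]$-valued function of degree at most $D$ and sparsity at most $\omega$, because each $c_t$ is then twice a Fourier coefficient.

We use the $1.5$-layer, one-head transformer of \cite{LS}. The output position is $\star=T+1$, with $z_\star=0$. Position $t$ holds $x_t=p_t+z_te\in\R^{d+1}$, where $e$ is the last basis vector and the positional codes $p_t$ are fixed unit vectors orthogonal to $e$. We assume that
\begin{equation}\label{eq:coherence}
|\langle p_s,p_t\rangle|\le\frac1{8\omega D}\qquad(s\ne t).
\end{equation}
One-hot codes satisfy this for all $\omega$ and $D$. Random unit codes satisfy it with high probability in dimension $d=O(\omega^2D^2\log T)$. With parameters $\Theta=(W_1,V,M,\Gamma,F,W_2,v)$ and MLP width $n$, the model computes
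\begin{align*}
\bar x_t&=\sum_j\softmax_j(x_t^\top W_1x_j)\,x_j, & h_t&=(M^\top V^\top\bar x_t+\Gamma)_+\in\R^n,\\
g_t&=r_t+\rho F^\top h_t, & \cT(z,\Theta)&=\rho^{-1}\sum_t\softmax_t(g_\star^\top W_2g_t)\,v^\top g_t .
\end{align*}
The skip connection may be either $r_t=p_t$ or $r_t=x_t$. The model of \cite{LS} has $\rho=1$ and $n=4(D+1)$. Other values of the fixed multiplier $\rho$ only rescale $F$ and $v$. We write $f_\Theta$ for $\cT(\cdot,\Theta)$ clipped to $[-1,1]$, and $\|\Theta\|$ for the Euclidean norm of all the weights. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

\section{Theoretical Results}

The training set consists of $m$ independent draws from an arbitrary distribution of pairs $(z,y)\in\{0,1\}^T\times[-1,1]$. Let $L$ and $\hat L$ be the population and empirical squared losses, and let $f^*(z)=\E[y\mid z]$. The excess losses of a function $g$ are
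\[
R(g)=L(g)-L(f^*)=\E\big(g(z)-f^*(z)\big)^2,\qquad \hat R(g)=\hat L(g)-\hat L(f^*).
\]
For noiseless labels, $R$ is the test loss.

\begin{definition}[Sharpness and the idealized learner]\label{def:learner}
Fix $\sigma>0$. The sharpness of $\Theta$ is
\[
\Sh(\Theta)=-\ln\Pr_{\epsilon\sim\cN(0,\sigma^2I)}\Big[\|f_{\Theta+\epsilon}-f_\Theta\|_\infty\le\frac1m\Big].
\]
The idealized learner returns any $\hat\Theta$ that comes within $1/m$ of the infimum of
\[
J(\Theta)=\hat L(f_\Theta)+\alpha\|\Theta\|^2+\beta\Sh(\Theta),\qquad\alpha=\frac{32}{m\sigma^2},\quad\beta=\frac{64}{m}.
\]
\end{definition}

This is the objective of \cite{LS}, with the norm squared and with $\Sh$ in place of the trace of the Hessian. The quantity $\Sh$ is a Gaussian version of the volume notion of flatness of Hochreiter and Schmidhuber \cite{HS}. Informally, the trace charges each stiff direction its curvature, while $\Sh$ charges the logarithm of that curvature.

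Put
\[
N=Tdnm(1+\sigma),\qquad\Lambda=\ln N,\qquad\rho_0=N^{-2C_0},
\]
where $C_0$ is an absolute constant fixed in Appendix~\ref{app:sharpness}. We treat two values of $\rho$, and set
\[
K=\omega D+n\quad\text{if }\rho=1,\qquad\qquad K=\omega D\quad\text{if }\rho=\rho_0 .
\]
In particular, $K=O(\omega D)$ for the model of \cite{LS}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:coherence}, $n\ge2D$ and $\rho\in\{1,\rho_0\}$. For $\sigma>0$ and $\delta\in(0,1)$, let
\[
\Delta=3\min_{f\in\cF(\omega,D)}R(f)+C\Bigg(\underbrace{\frac{K\Lambda}{m}}_{\text{sharpness}}+\underbrace{\frac{\omega D\Lambda^2}{\sigma^2m}}_{\text{norm}}+\frac{\ln(2/\delta)}{m}\Bigg).
\]
With probability at least $1-\delta$ over the training set, both of the following hold.
\begin{enumerate}
\item[(a)] Every output $\hat\Theta$ of the idealized learner satisfies $R(f_{\hat\Theta})\le\Delta$.
\item[(b)] For every $\hat\Theta$, however it was obtained, let $\epsilon$ be drawn from $\cN(0,\sigma^2I)$ reweighted by $\exp(-m\hat L(f_{\hat\Theta+\epsilon})/64)$. Then
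\[
\E_\epsilon R(f_{\hat\Theta+\epsilon})\le\Delta+\frac{C\|\hat\Theta\|^2}{\sigma^2m}.
\]
\end{enumerate}
In particular, if $f^*\in\cF(\omega,D)$, $K=O(\omega D)$ and $\sigma^2=\ln(Tdnm)$, then
\begin{equation}\label{eq:rate}
\Delta=O\Big(\frac{\omega D\ln(Tdnm)+\ln(1/\delta)}{m}\Big).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:LS}]
The targets of \cite{LS} have positive coefficients of unit Euclidean norm, so they are bounded by $\sqrt\omega$. Passing to that scale multiplies our losses by at most $\omega$. To certify test loss $\varepsilon$ on that scale, \eqref{eq:LS} needs on the order of
\[
\Sigma^2(\omega D^6+\omega^2D^4\log^2T)/\varepsilon^3
\]
examples, even with $P$ deleted and $\sigma$ optimized. Theorem~\ref{thm:main} needs $\omega^2D/\varepsilon$ times one logarithm. Taking $\sigma=1$ costs one more logarithm.
\end{remark}

\begin{remark}[On the two parts]
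Part (a) concerns a single unperturbed transformer, and its sharpness is measured over all inputs. Part (b) uses only the training set. Its last term is $O(\Delta)$ whenever $\|\hat\Theta\|$ is at most the norm of our construction, with no condition on the sharpness of $\hat\Theta$. The reweighting in (b) is itself a form of learning. For $\hat\Theta=0$ it gives the Gibbs distribution of the squared loss with ordinary weight decay, which therefore attains \eqref{eq:rate} with no sharpness penalty at all.
\end{remark}

\begin{remark}[On adaptivity]
Take one-hot codes, $n=2T$ and $\rho=\rho_0$. Then neither the model nor the learner depends on $\omega$ or $D$, and \eqref{eq:rate} holds for every pair $(\omega,D)$. These two parameters need not be known or estimated.
\end{remark}

\paragraph{Proof Strategy}
We follow the two steps of \cite{LS}. First we exhibit a transformer of small norm and sharpness for each target. Then a PAC-Bayes inequality bounds the excess loss by the learner's own objective. Only the weighted sum of norm and sharpness has to be compared with the construction, and a minimizer wins that comparison by definition. The new work is in the first step.

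\subsection{Step 1: Existence of a Flat Construction}

\begin{theorem}\label{thm:construction}
Under the hypotheses of Theorem~\ref{thm:main}, every $f\in\cF(\omega,D)$ has parameters $\Theta_f$ with
\[
\|\cT(\cdot,\Theta_f)-f\|_\infty\le\frac1{2m},\qquad\|\Theta_f\|^2\le C\omega D(\Lambda^2+\sigma^2\Lambda),\qquad\Sh(\Theta_f)\le CK\Lambda .
\]
\end{theorem}

The proof is in Appendices~\ref{app:construction}--\ref{app:sharpness}. As in \cite{LS}, position $t\le\omega$ counts the ones in $S_t$, the MLP reduces the count modulo $2$, and the second attention layer adds up the components. We make two changes. Components of opposite sign place their counts on two interleaved grids, so one head handles both signs. Each counting position also attends to $\star$, and this attention weight replaces the MLP biases. The scale of the lookup table can then be shared among four weight blocks, which removes the $D^3$ term from the norm.

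For the sharpness, we do not try to keep the noise small. It may be large on almost every weight, and the unused positions may compute arbitrary activations. Noise on the unused attention logits is absorbed by a gap in the softmax. The remaining noise matters only through $O(K)$ scalars. If the weight blocks are revealed in a suitable order, each scalar is a centered Gaussian given the earlier blocks. Forcing it to be tiny costs a factor $N^{-O(1)}$ in probability, and the Khatri--\v{S}id\'ak inequality lets us multiply these factors. No Taylor expansion is used, so no remainder like $P(\sigma)$ arises.

\subsection{Step 2: PAC-Bayes}

Write $\cN_\Theta=\cN(\Theta,\sigma^2I)$. The next statement is a standard fast-rate PAC-Bayes inequality \cite{catoni,alquier} for the prior $\cN_0$, combined with a change of center.

\begin{theorem}\label{thm:pb}
With probability at least $1-\delta/2$, for all $\Theta$ and all distributions $Q$ on parameters,
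\[
\E_{\Theta'\sim Q}R(f_{\Theta'})\le2\Big[\E_{\Theta'\sim Q}\hat R(f_{\Theta'})+\alpha\|\Theta\|^2+\beta\KL(Q\|\cN_\Theta)\Big]+\beta\ln\frac2\delta .
\]
\end{theorem}

Let $Q_\Theta$ be $\cN_\Theta$ conditioned on $\|f_{\Theta'}-f_\Theta\|_\infty\le1/m$. Then $\KL(Q_\Theta\|\cN_\Theta)=\Sh(\Theta)$, and the bracket equals $J(\Theta)-\hat L(f^*)$ up to $O(1/m)$. Appendix~\ref{app:pb} proves Theorem~\ref{thm:pb} and deduces Theorem~\ref{thm:main}.

\section{Lower Bounds}

Both results of this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $2\le\omega,D\le T$. For every learning algorithm and every $m$, there are an input distribution and a target $f\in\cF(\omega,D)$, with noiseless labels $f(z)\in[-1,1]$, such that the learned predictor $\hat f$ satisfies
\[
\E\,R(\hat f)\ge c\,\min\Big\{1,\frac{\omega D\ln(1+T/D)}{m}\Big\}.
\]
\end{theorem}

Integrating \eqref{eq:rate} over $\delta$ gives the same upper bound in expectation. So the rate is optimal up to its logarithm. It is optimal up to a constant when $d,n,m\le T^{O(1)}$ and $D\le T^{0.99}$.

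The second result explains why we do not use the expected loss under plain Gaussian noise.

\begin{proposition}\label{prop:barrier}
Suppose all labels satisfy $\frac14\le|y|\le\frac34$, as they do for the target $\frac14+\frac12\chi_S$. For every $\Theta$ and $\sigma$, with or without clipping,
\[
\E_{\epsilon\sim\cN(0,\sigma^2I)}\hat L(f_{\Theta+\epsilon})\ge2^{-9}\min\{1,\sigma^2/\|\Theta\|^2\}.
\]
Consequently, with $k=\KL(\cN_\Theta\|\cN_0)=\|\Theta\|^2/(2\sigma^2)$,
\[
\E_\epsilon\hat L(f_{\Theta+\epsilon})+\sqrt{k/m}\ge c\,m^{-1/3},\qquad \E_\epsilon\hat L(f_{\Theta+\epsilon})+k/m\ge c\,m^{-1/2}.
\]
\end{proposition}

For fixed $\Sigma$, the first expression is, up to constants, the one from which \eqref{eq:LS} is derived. The second is its fast-rate counterpart. No choice of construction brings either of them to order $1/m$.

\section{Result for Parity}

The one-pass bound of \cite{LS} for the parity of $T$ bits is nontrivial only when $m\gtrsim\Sigma^2T^6$, even with $P$ deleted. They contrast it with a much smaller bound for chain of thought. For our learner, $O(T\log T)$ examples give any fixed accuracy in one pass.

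\begin{corollary}
Take one-hot codes, $\rho=1$, $n=4(T+1)$ and $\sigma^2=\ln(Tdnm)$. For any $S\subseteq[T]$ and any input distribution, run the idealized learner on labels $\chi_S(z)$ and threshold its output at $\frac12$. With probability at least $1-\delta$, the classification error is $O\big((T\ln(Tm)+\ln(1/\delta))/m\big)$.
\end{corollary}

\begin{proof}
A misclassified input has squared loss at least $\frac14$. Apply Theorem~\ref{thm:main}(a) with $\omega=1$ and $D=T$.
\end{proof}

This is a statement about sample size only. It does not address the benefit of intermediate steps for optimization.

\section{Further Discussion}

\paragraph{Implications}
A learner that is told to search over sparse Fourier expansions can also reach the rate \eqref{eq:rate}. Theorem~\ref{thm:main} shows that a dense transformer matches it with a prior that has no preference for sparse weights. The softmax supplies the sparsity. Raising one logit above $T$ competitors costs only a polynomial factor in prior probability, and the competitors may then stay random.

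\subsection{Related Work}
The problem, the architecture and the constructive use of PAC-Bayes are due to Lintilhac and Shaikh \cite{LS}. Positional attention with logarithmic logits, and a ReLU table for parity, appear there and earlier in \cite{chiang,edelman,liu}.

Norm-based bounds \cite{edelman,trauger} scale with products of layer norms. Li et al.\ \cite{li} obtain fast rates from offset Rademacher complexity and covering numbers. Yang, Srebro and Li \cite{yang} determine the VC dimension of hard-attention transformers in terms of the parameter count, which is of order $d^2+dn$ for our model.

The closest work in method is the narrow-teacher argument of Buzaglo et al.\ \cite{buzaglo}, and its form for fixed-precision transformers by Henry, Rizvi-Martel and Hahn \cite{henry}. The latter covers general teachers in a different architecture, with a complexity term that contains the product of the student and teacher widths. We constrain linear functionals of real weights, and this makes the dependence on $d$ logarithmic. In the other direction, sensitive functions are known to require sharp minima and to occupy negligible volume when the model size is fixed and $T$ grows \cite{hahn,kover}. Our model grows with $T$.

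Several tools come from elsewhere. Bounding generalization by the prior mass of a function is the approach of \cite{valle}. The reweighted noise in Theorem~\ref{thm:main}(b) is the local Gibbs measure of \cite{chaudhari}. Splitting Gaussian prior mass into a norm term and a centered small-ball term is standard for Gaussian processes \cite{vdv}. Risk bounds for feedforward networks are known under sparsity priors \cite{polson,steffen} and under Gaussian priors \cite{tinsi}. Theorem~\ref{thm:lower} uses the classical argument of \cite{ehkv}, with binary indexing as in \cite{littlestone}.

\subsection{Limitations}
Our learners are idealized, as in \cite{LS}, and we claim no efficient algorithm. We prove nothing about the unperturbed minimizer of the Hessian-trace objective. The best choice of $\sigma$ is not small, so $\Sh$ describes more than local curvature. The constants are not optimized, and we do not claim a numerical improvement at $T=20$, where the experiments of \cite{LS} were run. We assume bounded labels, clip the output, and keep the restriction $\omega\le T$. The lower bound is for worst-case input distributions. Finally, we do not know whether the additive term $n$ in $K$ is needed when $\rho=1$.

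\begin{thebibliography}{99}\small
\bibitem{alquier} P. Alquier. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216.
\bibitem{buzaglo} G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. ICML, 2024.
\bibitem{catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem{chaudhari} P. Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. ICLR, 2017.
\bibitem{chiang} D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.
\bibitem{edelman} B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.} 82, 1989.
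\bibitem{hahn} M. Hahn, M. Rofin. Why are sensitive functions hard for transformers? ACL, 2024.
\bibitem{henry} M. Henry, M. Rizvi-Martel, M. Hahn. Quantitative generalization bounds for multi-layer transformers: a few long strings can beat many short ones. arXiv:2610.35715.
\bibitem{HS} S. Hochreiter, J. Schmidhuber. Flat minima. \emph{Neural Computation} 9, 1997.
\bibitem{khatri} C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem{kover} B. K\"ov\'er, A. Butoi, A. Svete, M. Hahn, R. Cotterell. Understanding the parameter space geometry of transformers encoding Boolean functions. arXiv:2606.08768.
\bibitem{li} Y. Li et al. Sharper generalization bounds for transformer. arXiv:2603.21541.
\bibitem{LS} P. Lintilhac, S. Shaikh. A sharper picture of generalization in transformers. arXiv:2605.20988.
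\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning} 2, 1988.
\bibitem{liu} B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.
\bibitem{polson} N. Polson, V. Ro\v{c}kov\'a. Posterior concentration for sparse deep learning. arXiv:1803.09138.
\bibitem{sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{steffen} M. Steffen, M. Trabs. A PAC-Bayes oracle inequality for sparse neural networks. arXiv:2204.12392.
\bibitem{tinsi} L. Tinsi, A. Dalalyan. Risk bounds for aggregated shallow neural networks using Gaussian prior. arXiv:2112.11086.
\bibitem{trauger} J. Trauger, A. Tewari. Sequence length independent norm-based generalization bounds for transformers. arXiv:2310.13088.
\bibitem{valle} G. Valle-P\'erez, C. Camargo, A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. ICLR, 2019.
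\bibitem{vdv} A. van der Vaart, J. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36, 2008.
\bibitem{yang} C. Yang, N. Srebro, Z. Li. Tight sample complexity of transformers. arXiv:2606.09731.
\end{thebibliography}

\appendix

\section{Complete Construction}\label{app:construction}

Condition \eqref{eq:coherence} forces $d\ge2$. Also $n\ge2$, so $N\ge4Tm\ge8$. For a constant $C_0\ge1$ to be fixed later, put
\[
\tau=N^{-C_0},\qquad\zeta=5\sigma\sqrt\Lambda,\qquad\kappa=\tfrac32\big(\zeta+1+\ln(T/\tau^3)\big).
\]
Thus $\rho_0=\tau^2$ and $\kappa\ge3\Lambda$.

\subsection{Prescribing an attention pattern}

\begin{lemma}\label{lem:dual}
Let $I\subseteq[T+1]$ with $|I|\le2\omega D$. The Gram matrix $G$ of $(p_j)_{j\in I}$ is invertible, with $\|G^{-1}\|_{\rm op}\le\frac43$. For each $a\in\R^I$ there is a \emph{dual vector} $u\in\operatorname{span}\{p_j:j\in I\}$ such that
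\[
u^\top p_j=a_j\ \ (j\in I),\qquad|u^\top p_j|\le\tfrac13\|a\|_\infty\ \ (j\notin I),\qquad\|u\|^2\le\tfrac43\|a\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:coherence}, the absolute values of the off-diagonal entries in each row of $G$ sum to at most $\frac14$. So $G^{-1}$ has norm at most $\frac43$ on both $\ell_2$ and $\ell_\infty$. Take $u=\sum_{j\in I}(G^{-1}a)_jp_j$. It has the required values on $I$, and $\|u\|^2=a^\top G^{-1}a$. For $j\notin I$ we get $|u^\top p_j|\le\frac14\cdot\frac43\|a\|_\infty$.
\end{proof}

Call a probability vector $\pi$ on $[T+1]$ \emph{admissible} if its support $I$ has size at most $2\omega D$ and $\pi_j\ge N^{-3}$ on $I$. Let $u[\pi]$ be the dual vector for the values $\kappa+\ln\pi_j\in[0,\kappa]$, $j\in I$. Then $\|u[\pi]\|^2\le\frac43|I|\kappa^2$.

\begin{lemma}\label{lem:softmax}
Let $\pi$ be admissible with support $I$, and let $\eta\le\frac18$. Suppose $|\ell_j-u[\pi]^\top p_j|$ is at most $\eta$ for $j\in I$ and at most $\zeta+1$ for $j\notin I$. Then $\phi=\softmax(\ell)$ satisfies
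\[
\|\phi-\pi\|_1\le4\eta+2\tau^3,\qquad\sum_{j\notin I}\phi_j\le2\tau^3.
\]
\end{lemma}

\begin{proof}
Put $b_j=\exp(\ell_j-\kappa)$, so that $\phi=b/\|b\|_1$. On $I$ we have $|b_j-\pi_j|\le2\eta\pi_j$. The other entries sum to at most $T\exp(-2\kappa/3+\zeta+1)=\tau^3$. Hence $\|b-\pi\|_1\le2\eta+\tau^3$ and $\|b\|_1\ge\frac34$. Finally, $\|\phi-b\|_1=\big|1-\|b\|_1\big|\le\|b-\pi\|_1$.
\end{proof}

\subsection{$W_1$ and $W_2$}

Let $k_t=\sum_{j\in S_t}z_j$ and $\odd(k)=k\bmod2$. Then
\[
f(z)=f(0)-\sum_{t=1}^\omega c_t\odd(k_t).
\]
In this formula, replace every $c_t$ of absolute value below $1/(8m\omega)$ by $1/(8m\omega)$. Call the result $f'$, so that $\|f'-f\|_\infty\le1/(4m)$. From now on $c_t$ denotes the modified coefficient. For $t\in[\omega]$ define
\[
\nu_t=\begin{cases}1&c_t<0,\\1+\frac1{2D}&c_t>0,\end{cases}\qquad Z_t=1+\frac{\nu_t|S_t|}{D}\in[1,\tfrac52],\qquad A=\sum_{t=1}^\omega|c_t|Z_t\le5\omega .
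\]

In the first layer, the intended pattern $\pi^t$ of position $t\in[\omega]$ puts mass $\nu_t/(DZ_t)$ on each $j\in S_t$ and mass $1/Z_t$ on $\star$. The pattern $\pi^\star$ is the point mass at $\star$. In the second layer, the pattern $\pi$ puts mass $\pi_t=|c_t|Z_t/A$ on each $t\in[\omega]$. All these patterns are admissible, since their nonzero entries are at least $\min\{2/(5D),1/(40m\omega^2)\}\ge N^{-3}$.

Let $B$ and $U$ have columns $p_t$ and $u[\pi^t]$ respectively, for $t\in[\omega]\cup\{\star\}$. Set
\[
W_1=B(B^\top B)^{-1}U^\top,\qquad q=u[\pi],\qquad W_2=p_\star q^\top .
\]
For these positions $t$ and every $j$, we have $x_t^\top W_1x_j=u[\pi^t]^\top p_j$. The intended attention average at $t\in[\omega]$ is $\sum_j\pi^t_jx_j=\xi_t(k_t)$, where
\[
\xi_t(k)=\bar p_t+\frac{\nu_tk}{DZ_t}\,e,\qquad\bar p_t=\sum_j\pi^t_jp_j,\qquad0\le k\le|S_t|.
\]
The coefficient of $e$ lies in $[0,1]$.

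\subsection{$V$, $M$, $\Gamma$, $F$ and $v$}

Consider the nodes $\frac1{2D}$ and $\frac kD,\ \frac kD+\frac k{2D^2}$ for $k\in[D]$. They are distinct, because $\frac k{2D^2}\le\frac1{2D}$. Let $\psi$ vanish on $(-\infty,\frac1{2D}]$ and interpolate linearly between the values
\[
\psi\Big(\frac kD\Big)=A\odd(k),\qquad\psi\Big(\frac kD+\frac k{2D^2}\Big)=-A\odd(k),
\]
with its last piece extended to the right. Then
\begin{equation}\label{eq:psi}
\psi(\nu_tk/D)=-\operatorname{sign}(c_t)\,A\odd(k)\qquad(0\le k\le D).
\end{equation}
Write $\psi(a)=\sum_{i=1}^{2D}\gamma_i(a-\theta_i)_+$, where the $\theta_i\in[\frac1{2D},1]$ are the first $2D$ nodes. The piece starting at $k/D$ has absolute slope at most $4AD^2/k$. Each of the other $D$ pieces between nodes has absolute slope at most $2AD$. Each $\gamma_i$ is a difference of adjacent slopes, so
\begin{equation}\label{eq:gamma}
\|\gamma\|_1\le12AD^2(1+\ln D).
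\end{equation}

We need three more vectors, all orthogonal to $e$:
\begin{itemize}
\item $u_0$ is the dual vector with value $1$ at $\star$ and $0$ on $\bigcup_tS_t$;
\item $v_0$ is the dual vector with value $f(0)$ on $[\omega]$;
\item $w$ is a unit vector in $\operatorname{span}\{p_1,\dots,p_\omega,p_\star\}$ orthogonal to $p_1,\dots,p_\omega$.
\end{itemize}
All three exist by Lemma~\ref{lem:dual}, and $w$ is orthogonal to $q$ and $v_0$. Put $\lambda_i=\sqrt{1+|\gamma_i|}$ and $s=(\sum_{i\le2D}\lambda_i^2)^{1/4}$. Writing $M_i$ for the columns of $M$ and $F_i$ for the rows of $F$, set
\begin{gather*}
V=s(ee^\top+u_0w^\top),\qquad v=sw+\rho v_0,\\
M_i=\frac{\lambda_i}{s}(e-\theta_iw),\qquad\Gamma_i=0,\qquad F_i=\frac{\gamma_i}{\lambda_is}w^\top\qquad(i\le2D).
\end{gather*}
For $i>2D$, set $M_i=0$, $F_i=0$ and $\Gamma_i=-1/N$. This completes the definition of $\Theta_f$.

\subsection{The intended computation}

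Let $h(\xi)=(M^\top V^\top\xi+\Gamma)_+$. For $i\le2D$, the $i$th preactivation is $\lambda_i(e^\top\xi-\theta_iu_0^\top\xi)$. At $\xi=\xi_t(k)$ it equals $\lambda_i(\nu_tk/D-\theta_i)/Z_t$. Also $(Fv)_i=\gamma_i/\lambda_i$ for $i\le2D$, and $(Fv)_i=0$ otherwise. Hence, for $t\in[\omega]$,
\[
h(\xi_t(k))^\top Fv=\psi(\nu_tk/D)/Z_t,\qquad\rho^{-1}v^\top r_t=f(0).
\]
By \eqref{eq:psi},
\begin{equation}\label{eq:ideal}
\sum_{t=1}^\omega\pi_t\Big(f(0)+h(\xi_t(k_t))^\top Fv\Big)=f'(z).
\end{equation}
We also record that all $n$ preactivations at $\xi=p_\star$ are at most $-1/N$.

\section{Bounds on Norms of Parameters}\label{app:norms}

Lemma~\ref{lem:dual} gives $\|B(B^\top B)^{-1}\|_{\rm op}^2\le\frac43$. Therefore
\[
\|W_1\|_F^2\le\tfrac{16}9(\omega+1)(D+1)\kappa^2,\qquad\|W_2\|_F^2\le\tfrac43\omega\kappa^2 .
\]
Using $\theta_i\le1$, $|\gamma_i|\le\lambda_i^2$ and $\sum_i\lambda_i^2=s^4$, we get
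\[
\|V\|_F^2\le3s^2,\quad\|M\|_F^2\le2s^2,\quad\|\Gamma\|^2\le1,\quad\|F\|_F^2\le s^2,\quad\|v\|^2\le s^2+\tfrac43\omega .
\]
These five bounds do not involve $C_0$. By \eqref{eq:gamma}, $s^2=\sqrt{2D+\|\gamma\|_1}\le CD\sqrt{\omega\Lambda}$. Once $C_0$ is fixed, $\kappa^2\le C(\Lambda^2+\sigma^2\Lambda)$. Summing gives the norm bound of Theorem~\ref{thm:construction}.

\section{Perturbed Sharpness Bound}\label{app:sharpness}

Let $E_1,E_V,E_M,E_\Gamma,E_2,E_v,E_F$ be the blocks of $\epsilon$ that are added to $W_1,V,M,\Gamma,W_2,v,F$. We reveal them in this order. A tilde marks a quantity computed with $\Theta_f+\epsilon$. In particular,
\[
\tilde h(\xi)=(\tilde M^\top\tilde V^\top\xi+\tilde\Gamma)_+,\qquad\tilde q=\tilde W_2^\top p_\star=q+E_2^\top p_\star .
\]
The \emph{tokens} of a position $t\le T$ are $p_t$ and $p_t+e$, and the only token of $\star$ is $p_\star$. Both $x_t$ and $r_t$ are always tokens of $t$.

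\subsection{The good event}

Let $\mathcal E$ be the event that all of the following conditions hold.

\emph{Coarse conditions.} Every block has Frobenius norm at most $N$. For all tokens $x,x'$, both $|x^\top E_1x'|$ and $|x^\top E_2x'|$ are at most $\zeta$.

\emph{Fine conditions.} Each of the following numbers has absolute value at most $\tau^3$.
\begin{enumerate}
\item[(F1)] $x^\top E_1x'$, for $x$ a token of some $t\in[\omega]\cup\{\star\}$ and $x'$ a token of a position in the support of $\pi^t$.
\item[(F2)] $\xi^\top E_VM_i$, $\ \xi^\top\tilde V(E_M)_i$ and $(E_\Gamma)_i$, for $i\le2D$ and $\xi\in\{\bar p_1,\dots,\bar p_\omega,e\}$.
\item[(F3)] $p_\star^\top E_2x$ and $x^\top E_v$, for $x$ a token of a position in $[\omega]$; and $w^\top E_v$.
\item[(F4)] $\tilde h(\xi_t(k))^\top E_F\tilde v$, for $t\in[\omega]$ and $0\le k\le|S_t|$.
\item[(F5)] Only when $\rho=1$: the three numbers of (F2) for $\xi=p_\star$ and every $i\le n$; the number $p_\star^\top E_2w$; and the $n$ entries of $E_F\tilde q$.
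\end{enumerate}
There are $O(\omega D)$ conditions in (F1)--(F4) and at most $4n+1$ in (F5). So there are $O(K)$ fine conditions in total. Note that $\epsilon=0$ belongs to $\mathcal E$.

\subsection{Accuracy on the good event}

\begin{lemma}\label{lem:accuracy}
If $C_0$ is a large enough absolute constant, then $\|\cT(\cdot,\Theta_f+\epsilon)-f\|_\infty\le1/(2m)$ for all $\epsilon\in\mathcal E$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in\mathcal E$ and an input $z$. Write $O^*(a)$ for a quantity of norm at most $N^{C_1}a$, where $C_1$ is an absolute constant that does not depend on $C_0$.

By Appendix~\ref{app:norms} and the coarse conditions, $\tilde V,\tilde M,\tilde\Gamma,\tilde F,\tilde v$ are all $O^*(1)$. So the map $\tilde h$ is $O^*(1)$-Lipschitz. Every attention average has norm at most $\sqrt2$, so $\tilde h_t=O^*(1)$ at every position. Since $\kappa\le CC_0N^2$, for large $C_0$ we also have
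\begin{equation}\label{eq:W2}
\|\tilde q\|\le\|\tilde W_2\|_F\le2\sqrt\omega\,\kappa+N\le1/\tau .
\end{equation}

\emph{First attention layer.} By (F1) and the coarse conditions, Lemma~\ref{lem:softmax} applies with $\eta=\tau^3$ at each $t\in[\omega]\cup\{\star\}$. The attention weights there are within $6\tau^3$ of $\pi^t$ in $\ell_1$. Hence
\begin{equation}\label{eq:first}
\tilde h_t=\tilde h(\xi_t(k_t))+O^*(\tau^3)\quad(t\in[\omega]),
\end{equation}
and the attention average at $\star$ is $p_\star+O^*(\tau^3)$.

\emph{MLP.} For any $\xi$, the noise changes the $i$th preactivation by exactly
\begin{equation}\label{eq:telescope}
\xi^\top E_VM_i+\xi^\top\tilde V(E_M)_i+(E_\Gamma)_i .
\end{equation}
The first two terms are linear in $\xi$. So (F2) gives
\begin{equation}\label{eq:mlp}
|\tilde h(\xi_t(k))_i-h(\xi_t(k))_i|\le5\tau^3\qquad(i\le2D,\ t\in[\omega],\ 0\le k\le|S_t|).
\end{equation}

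\emph{Values.} The value at position $t$ in the second layer is
\[
Y_t=\rho^{-1}\tilde v^\top\tilde g_t=\rho^{-1}\tilde v^\top r_t+\tilde h_t^\top(Fv+FE_v+E_F\tilde v).
\]
As $\rho\ge\tau^2$, we have $Y_t=O^*(\tau^{-2})$ for every $t$. Now let $t\in[\omega]$. By (F3), the first term is within $\tau$ of $f(0)$. In the second term, \eqref{eq:first} lets us replace $\tilde h_t$ by $\tilde h(\xi_t(k_t))$ at a cost of $O^*(\tau^3)$. The part with $E_F\tilde v$ is then at most $\tau^3$ in absolute value, by (F4). Next, $FE_v=(Fw)(w^\top E_v)=O^*(\tau^3)$ by (F3). Finally, $Fv$ is supported on $i\le2D$, where \eqref{eq:mlp} applies. Thus
\begin{equation}\label{eq:values}
Y_t=f(0)+h(\xi_t(k_t))^\top Fv+O^*(\tau)\qquad(t\in[\omega]).
\end{equation}
In particular, these $\omega$ values are $O^*(1)$.

\emph{Second attention layer.} We claim that, at every position $t$,
\begin{equation}\label{eq:logits}
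\tilde g_\star^\top\tilde W_2\tilde g_t=\tilde q^\top r_t+O^*(\tau).
\end{equation}
If $\rho=\tau^2$, then $\tilde g_t=r_t+O^*(\tau^2)$ for all $t$. The claim follows from \eqref{eq:W2} and $r_\star=p_\star$.

If $\rho=1$, we use (F5). By \eqref{eq:telescope}, each preactivation at $\star$ is at most $-1/N+O^*(\tau^3)$, which is negative for large $C_0$. So $\tilde h_\star=0$ and $\tilde g_\star=p_\star$. The logit therefore equals $\tilde q^\top r_t+\tilde h_t^\top\tilde F\tilde q$. Since $w^\top q=0$,
\[
\tilde F\tilde q=(Fw)(p_\star^\top E_2w)+E_F\tilde q=O^*(\tau^3).
\]
This proves \eqref{eq:logits} in both cases.

Now $\tilde q^\top r_t=u[\pi]^\top p_t+p_\star^\top E_2r_t$. By (F3) and the coarse conditions, Lemma~\ref{lem:softmax} applies for large $C_0$, with $\eta=O^*(\tau)$. So the attention weights are within $O^*(\tau)$ of $\pi$, and their mass outside $[\omega]$ is at most $2\tau^3$. The positions outside $[\omega]$ contribute $2\tau^3\cdot O^*(\tau^{-2})$ to the output. With \eqref{eq:values} and \eqref{eq:ideal}, we obtain
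\[
\cT(z,\Theta_f+\epsilon)=f'(z)+O^*(\tau).
\]
For large $C_0$ the error is at most $1/N\le1/(4m)$. It remains to add $\|f'-f\|_\infty\le1/(4m)$.
\end{proof}

From here on $C_0$ is fixed as in Lemma~\ref{lem:accuracy}.

\subsection{Probability of the good event}

We use the Khatri--\v{S}id\'ak inequality \cite{khatri,sidak}. Let $\mu$ be a centered Gaussian measure on a Euclidean space, let $\mathcal C$ be a closed convex set symmetric about the origin, and let $\mathcal S=\{x:|\langle a,x\rangle|\le b\}$ be a slab. Then
\[
\mu(\mathcal C\cap\mathcal S)\ge\mu(\mathcal C)\,\mu(\mathcal S).
\]

\begin{lemma}\label{lem:probability}
$\Pr[\mathcal E]\ge\exp(-CK\Lambda)$.
\end{lemma}

\begin{proof}
Each block has at most $(dn)^2$ entries. By Markov's inequality, its norm exceeds $N$ with probability at most $(\sigma dn/N)^2\le\frac14$. There are $(2T+1)^2\le N^2$ pairs of tokens, and $x^\top E_1x'$ has standard deviation at most $2\sigma$. So one of these numbers exceeds $\zeta$ in absolute value with probability at most $2N^{2-25/8}\le\frac14$. The same holds for $E_2$. Hence the coarse conditions on each block define a closed symmetric convex set of probability at least $\frac12$.

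Assign each fine condition to the last block that it involves. Fix a block, and condition on values of the earlier blocks that satisfy their conditions. Each number assigned to the current block is then a linear functional of that block, with no constant term. The functional has norm at most $N^C$, by the norm bounds at the start of the proof of Lemma~\ref{lem:accuracy}. Those bounds are needed here only for the earlier blocks.

A centered Gaussian with standard deviation $a$ lies in $[-b,b]$ with probability at least $\frac13\min\{1,b/a\}$. Since $\sigma\le N$ and $\tau=N^{-C_0}$, each fine condition has conditional probability at least $N^{-C}$. Apply the Khatri--\v{S}id\'ak inequality once for each slab. A block with $j$ fine conditions then satisfies all of its conditions with conditional probability at least $\frac12N^{-Cj}$. Multiplying over the seven blocks gives $\Pr[\mathcal E]\ge2^{-7}N^{-CK}$.
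\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
The norm was bounded in Appendix~\ref{app:norms}. Lemma~\ref{lem:accuracy} at $\epsilon=0$ gives the approximation bound. For any $\epsilon\in\mathcal E$, the same lemma and the triangle inequality give $\|f_{\Theta_f+\epsilon}-f_{\Theta_f}\|_\infty\le1/m$, because clipping is $1$-Lipschitz. So $\Sh(\Theta_f)\le-\ln\Pr[\mathcal E]\le CK\Lambda$.
\end{proof}

\section{PAC-Bayes Bound Derivation}\label{app:pb}

We use the Donsker--Varadhan inequality
\[
\E_Q\varphi\le\KL(Q\|Q')+\ln\E_{Q'}\exp(\varphi),
\]
in which equality holds when $dQ\propto\exp(\varphi)\,dQ'$.

Fix a function $g$ with values in $[-1,1]$, and let $X=(g(z)-y)^2-(f^*(z)-y)^2$. Then $|X|\le4$, $\E X=R(g)$ and $\E X^2\le16R(g)$. Since $\exp(a)\le1+a+a^2$ for $|a|\le1$,
\[
\E\exp(\pm X/32)\le\exp\big(\pm R(g)/32+R(g)/64\big).
\]
Taking the product over the sample, and recalling that $\beta=64/m$, we get
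\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{R(g)-2\hat R(g)}\beta\Big)\le1,\qquad\E\exp\Big(\frac{2\hat R(g)-3R(g)}\beta\Big)\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pb}]
Average the first inequality of \eqref{eq:mgf} over $g=f_{\Theta'}$ with $\Theta'\sim\cN_0$. Apply Markov's inequality and then Donsker--Varadhan. With probability at least $1-\delta/2$, every $Q$ satisfies
\[
\E_QR\le2\E_Q\hat R+\beta\KL(Q\|\cN_0)+\beta\ln\frac2\delta .
\]
As $2\alpha=\beta/\sigma^2$, it suffices to show that for all $\Theta_1,\Theta_2$,
\begin{equation}\label{eq:center}
\KL(Q\|\cN_{\Theta_2})\le2\KL(Q\|\cN_{\Theta_1})+\|\Theta_1-\Theta_2\|^2/\sigma^2 .
\end{equation}
We may assume that the right side is finite. Let $\varphi=\ln(d\cN_{\Theta_1}/d\cN_{\Theta_2})$. The left side equals $\KL(Q\|\cN_{\Theta_1})+\E_Q\varphi$. Under $\cN_{\Theta_1}$, the variable $\varphi$ is Gaussian with variance $a=\|\Theta_1-\Theta_2\|^2/\sigma^2$ and mean $a/2$, so $\ln\E\exp(\varphi)=a$. Donsker--Varadhan gives $\E_Q\varphi\le\KL(Q\|\cN_{\Theta_1})+a$, which proves \eqref{eq:center}.
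\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ minimize $R$ over the compact set $\cF(\omega,D)$. Let $\bar f$ be $f$ clipped to $[-1,1]$, so that $R(\bar f)\le R(f)$. By the second inequality of \eqref{eq:mgf}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:oracle}
2\hat R(\bar f)\le3R(f)+\beta\ln(2/\delta).
\end{equation}
Assume that this event and the event of Theorem~\ref{thm:pb} both hold. Theorem~\ref{thm:construction} gives $\|f_{\Theta_f}-\bar f\|_\infty\le1/(2m)$ and
\begin{equation}\label{eq:cost}
\alpha\|\Theta_f\|^2+\beta\Sh(\Theta_f)\le\frac Cm\Big(K\Lambda+\frac{\omega D\Lambda^2}{\sigma^2}\Big).
\end{equation}
On $[-1,1]$-valued functions, $R$ and $\hat R$ are $4$-Lipschitz in the sup norm. The event defining $Q_\Theta$ always has positive probability, by continuity of the model in its weights.

(a) Apply Theorem~\ref{thm:pb} with $\Theta=\hat\Theta$ and $Q=Q_{\hat\Theta}$. Every function drawn from $Q$ is within $1/m$ of $f_{\hat\Theta}$, so
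\[
R(f_{\hat\Theta})\le2\big[J(\hat\Theta)-\hat L(f^*)\big]+\frac{12}m+\beta\ln\frac2\delta .
\]
Since $J(\hat\Theta)\le J(\Theta_f)+1/m$, the bracket is at most
\[
\hat R(\bar f)+3/m+\alpha\|\Theta_f\|^2+\beta\Sh(\Theta_f).
\]
Now use \eqref{eq:oracle} and \eqref{eq:cost}.

(b) The law $Q$ of $\hat\Theta+\epsilon$ satisfies $dQ\propto\exp(-\hat R/\beta)\,d\cN_{\hat\Theta}$. By Donsker--Varadhan, it minimizes $\E_Q\hat R+\beta\KL(Q\|\cN_{\hat\Theta})$. Comparing it with $Q_{\Theta_f}$ and using \eqref{eq:center}, we find
\[
\E_Q\hat R+\beta\KL(Q\|\cN_{\hat\Theta})\le\hat R(\bar f)+\frac6m+2\beta\Sh(\Theta_f)+4\alpha\big(\|\Theta_f\|^2+\|\hat\Theta\|^2\big).
\]
Insert this into Theorem~\ref{thm:pb} with $\Theta=\hat\Theta$, and use \eqref{eq:oracle} and \eqref{eq:cost}.

Finally, if $\sigma^2=\ln(Tdnm)$, then $1+\sigma\le Tdnm$ and so $\Lambda\le2\sigma^2$. This gives \eqref{eq:rate}.
\end{proof}

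\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a=\lfloor\omega/2\rfloor$, $b=\lfloor D/2\rfloor$ and $\ell=\lfloor\log_2(1+T/(2b))\rfloor$. All three are at least $1$, and
\[
H:=ab\ell\ge c\,\omega D\ln(1+T/D).
\]
Use the first $a\le T/2$ coordinates as selectors. Among the others, choose $b$ disjoint blocks of $2^\ell-1$ coordinates, which takes at most $T/2$ coordinates. Index each block by the nonzero vectors $u\in\{0,1\}^\ell$.

For $(i,j,l)\in[a]\times[b]\times[\ell]$, let $z^{ijl}$ have a one at selector $i$ and at those coordinates $u$ of block $j$ with $u_l=1$. All its other coordinates are zero. Let signs $y_{ijl}\in\{\pm1\}$ be given. Form $S_i$ by taking, from each block $j$, the coordinate indexed by $(\mathbf 1[y_{ijl}=-1])_{l\in[\ell]}$, or no coordinate if this vector is zero. Then
\[
f(z)=\sum_{i=1}^a\big(\chi_{S_i}(z)-\chi_{S_i\cup\{i\}}(z)\big)=\sum_{i=1}^az_i(-1)^{\sum_{t\in S_i}z_t}
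\]
belongs to $\cF(\omega,D)$. It satisfies $f(0)=0$ and $f(z^{ijl})=y_{ijl}$.

Give each $z^{ijl}$ probability $1/(2\max\{m,H\})$, and put the remaining mass on $0$. Draw the signs uniformly at random. Each $z^{ijl}$ is missing from the sample with probability at least $\frac12$. In that case its sign is independent of the data, so any prediction has expected squared error at least $1$ there. The expected loss, averaged over the signs, is therefore at least $\frac14\min\{1,H/m\}$. Some choice of signs does at least as badly as the average.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Fix an example $(z,y)$, and condition on all the noise except $E_v$. The unclipped output is $(v+E_v)^\top u$ for a fixed vector $u$. It is Gaussian with mean $a=v^\top u$ and standard deviation $b=\sigma\|u\|$, and $|a|\le b\|\Theta\|/\sigma$.

Suppose $|a|\le\frac18$. With probability at least $\frac12$, the noise does not move the output toward $y$. The error is then at least $\frac18$, with or without clipping.

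Otherwise $b\ge\sigma/(8\|\Theta\|)$. The density of the output is at most $1/(b\sqrt{2\pi})$, so with probability at least $\frac12$ the output is at distance at least $b/2$ from $y$. The error is then at least $\min\{b/2,\frac14\}$, with or without clipping.

In both cases the conditional expected loss is at least $2^{-9}\min\{1,\sigma^2/\|\Theta\|^2\}$. Averaging proves the first claim. For the two consequences, split according to whether $k$ exceeds $m^{1/3}$ and $m^{1/2}$ respectively.
\end{proof}

\end{document}
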